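# The worst-case ratio of the greedy algorithm for supervised discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy discretization algorithm of Butterworth, Simovici, Santos and Ohno-Machado inserts cutpoints for as long as the $\beta$-entropy distance to the class partition decreases. We compare the distance that it reaches, when started from the uncut attribute and run to completion, with the least distance of any discretization. For $1<\beta\le2$ and an unrestricted number of classes, the worst-case ratio lies between $1/(1-2^{1-\beta})$ and this number plus 8. It equals the lower bound when $\beta$ is sufficiently close to 1. For Shannon's entropy and $k$ classes the ratio is $2\log_2k+O(1)$. For every $\beta>2$ it is unbounded with only three classes.

*Keywords:* Generalized entropy; Metric; Greedy algorithm; Halting criterion; Approximation ratio

## 1. Introduction

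Supervised discretization divides the range of a numerical attribute into intervals that reflect the classes of the objects [1]. Many methods insert cutpoints one at a time and never withdraw them. Fayyad and Irani [2] choose each cutpoint by conditional entropy, and Cerquides and López de Màntaras [3] by a distance between partitions. Butterworth, Simovici, Santos and Ohno-Machado [4] use a single metric both to choose the cutpoints and to decide when to halt.

The method of [4] therefore has a definite goal, the discretization nearest to the class partition. We ask by how much it can miss that goal.

We begin with the terminology. Let $S=\{1,\dots,n\}$ be a set of objects sorted on a numerical attribute $B$, and let $\kappa=\{P_1,P_2,\dots\}$ be its partition into classes. A *cutpoint* is a position $t$ such that the objects $t$ and $t+1$ have different $B$-values. It is a *boundary point* unless all objects with these two values belong to one class. An *interval* is a set $(a,b]=\{a+1,\dots,b\}$, where each of $a,b$ is a cutpoint, $0$ or $n$. A *discretization* is a partition of $S$ into intervals. The discretization $\sigma\wedge\gamma$ has the cutpoints of both $\sigma$ and $\gamma$.

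Put $c=1-2^{1-\beta}$. For $\beta>1$, Daróczy's entropy [5] and its conditional form are

$$\mathcal H_\beta(\pi)=\frac1c\Big(1-\sum_{P\in\pi}\Big(\frac{|P|}{|S|}\Big)^\beta\Big),\qquad \mathcal H_\beta(\pi|\sigma)=\sum_{Q\in\sigma}\Big(\frac{|Q|}{|S|}\Big)^\beta\mathcal H_\beta(\pi_Q),$$

where $\pi_Q$ is the partition that $\pi$ induces on $Q$. The case $\beta=1$ is the limit, Shannon's entropy. The largest entropy of a partition with at most $k$ blocks is

$$h_\beta(k)=\frac{1-k^{1-\beta}}{c},\qquad h_1(k)=\log_2k .$$

The function $d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi)$ is a metric [6,7]. For $\beta=1$ it is the variation of information [8]. For $\beta=2$ it is proportional to Mirkin's metric [9], which counts the pairs of objects on which two partitions disagree.

The *greedy algorithm* starts with the partition $\{S\}$. At each step it finds the unused boundary point whose insertion gives the least distance to $\kappa$. It inserts this point if the distance decreases, and halts if the distance would increase or no candidate remains. Ties may be resolved arbitrarily, including a tie between inserting and halting. Two implementation variants that appear in [4] are treated at the end of Section 3.

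In examples the $B$-values are distinct, and we describe a data set by its word of class labels.

**Example 1.1.** Let $\beta=2$ and consider $\mathtt{aaabbaaa}$. Without cutpoints there are 12 disagreeing pairs. Either boundary point raises this number to 15, so the algorithm halts. The two boundary points together would lower it to 9.

For $k\ge2$, let $R(\beta,k)$ be the least factor such that

$$d_\beta(\kappa,\gamma)\le R(\beta,k)\,d_\beta(\kappa,\sigma)$$

for every data set with at most $k$ classes, every output $\gamma$ of the algorithm, and every discretization $\sigma$. The factor may be infinite. Let $R(\beta)=\sup_kR(\beta,k)$. Our results are summarized in Table 1.

*Table 1. Worst-case ratio of the greedy algorithm, where $c=1-2^{1-\beta}$*

| Parameter | Classes | Ratio |
|---|---|---|
| $1<\beta\le2$ | unrestricted | between $1/c$ and $1/c+8$ |
| $1<\beta\le1+2^{-33}$ | unrestricted | exactly $1/c$ |
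| $1\le\beta\le2$ | $k$ | between $h_\beta(k)$ and $2h_\beta(k)+12$ |
| $\beta=1$ | $k$ | between $2\log_2k-4$ and $2\log_2k+12$ |
| $\beta=2$ | $2$ | exactly $2$ |
| $\beta=2$ | $k\ge3$ | between $3$ and $10$ |
| $\beta>2$ | $k\ge3$ | infinite |

We know of no earlier bound on this ratio for any $\beta$. The boundary point theorems of [2,4,10] locate optimal cutpoints, but do not estimate the loss caused by choosing them one at a time. An optimal discretization can be computed by dynamic programming [10], so our question concerns the quality of the greedy method and of its halting criterion.

In changepoint detection the same splitting strategy is called binary segmentation; see [11] for references and an analysis of its running time. Guarantees are known for other greedy procedures on a line, which build interval partitions of large entropy [12,13] or merge clusters by Ward's rule [14]. Those objectives involve no class partition.

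## 2. The price of the halting criterion

We first express the distance as a sum over pairs of objects. Let $f(x)=(x^\beta-x)/c$, or $f(x)=x\log_2x$ when $\beta=1$. Then $f(0)=f(1)=0$, and $f''(x)$ is a positive multiple of $x^{\beta-2}$. Define

$$g(x,y)=f(x+y)-f(x)-f(y)=\int_0^x\!\!\int_0^yf''(p+q)\,dq\,dp=(x+y)^\beta\,\eta\Big(\frac{x}{x+y}\Big),$$

where $\eta(p)$ is the $\beta$-entropy of the distribution $(p,1-p)$. The function $\eta$ is strictly concave, with maximum $\eta(1/2)=1$.

The function $g$ is symmetric, nondecreasing and homogeneous of degree $\beta$. It satisfies $g(x,y)\le(x+y)^\beta$, with equality when $x=y$. For $\beta\le2$ it is concave in each variable. Jensen's inequality for $\eta$ gives

$$\sum_ig(x_i,y_i)\le g\Big(\sum_ix_i,\sum_iy_i\Big).\tag{1}$$

The *impurity* of a set $E\subseteq S$ is

$$\operatorname{imp}(E)=f(|E|)-\sum_if(|E\cap P_i|)=|E|^\beta\,\mathcal H_\beta(\kappa_E).$$

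For disjoint sets $E,F$ we have

$$\operatorname{imp}(E\cup F)=\operatorname{imp}(E)+\operatorname{imp}(F)+g(|E|,|F|)-\sum_ig(|E\cap P_i|,|F\cap P_i|).\tag{2}$$

By (1), impurity is superadditive, and hence monotonic.

Let $\Delta_j=f(j+1)-2f(j)+f(j-1)>0$. We give each pair of objects $p<q$ two weights:

- $\nu(p,q)=\Delta_{q-p}$;
- $\mu(p,q)=\Delta_j$ if $q$ is the $j$th object after $p$ in the class of $p$, and $\mu(p,q)=0$ if their classes differ.

Put $w=\nu-2\mu$, and extend the three weights to sets of pairs by summation.

Since $f(m)=\sum_{1\le p<q\le m}\Delta_{q-p}$, the pairs inside an interval $I$ have $\nu$-weight $f(|I|)$ and $\mu$-weight $\sum_if(|I\cap P_i|)$. Consequently, for adjacent intervals $U,V$,

$$\mu(U\times V)=\sum_ig(|U\cap P_i|,|V\cap P_i|)\le g(|U|,|V|)=\nu(U\times V).\tag{3}$$

Let $X_\sigma$ be the set of pairs separated by a discretization $\sigma$, and write $D(\sigma)=n^\beta d_\beta(\kappa,\sigma)$. Then

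$$D(\sigma)=\sum_{Q\in\sigma}\operatorname{imp}(Q)+\mu(X_\sigma)=\operatorname{imp}(S)-w(X_\sigma).\tag{4}$$

The two terms of the middle expression are $n^\beta\mathcal H_\beta(\kappa|\sigma)$ and $n^\beta\mathcal H_\beta(\sigma|\kappa)$. Thus, on discretizations, $d_\beta$ is a weighted correlation clustering objective [15], up to an additive constant. Expanding an interval cost in second differences is a standard device in the theory of Monge arrays [16].

Inserting a cutpoint $t$ in a block $(a,b]$ lowers $D$ by the *gain*

$$G(t)=w\big((a,t]\times(t,b]\big).$$

In particular $G(a)=G(b)=0$. A discretization is *stable* if no cutpoint has positive gain.

We need the following form of the boundary point property of [2,4]. We include the usual convexity argument.

**Lemma 2.1.** *Let $1\le\beta\le2$. Each cutpoint inserted by the algorithm has nonnegative gain, and this gain is maximal among all cutpoints of its block. The output is stable.*

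**Proof.** Let $t$ be a cutpoint in $(a,b]$ that is not a boundary point. Let $t^-<t<t^+$ be the nearest positions that are boundary points or ends of the block. All objects of $(t^-,t^+]$ belong to one class.

Regard the position of the cut as a real variable in $[t^-,t^+]$. Let $x,y$ be the sizes of the two parts of the block, and let $x'\le x$, $y'\le y$ be the amounts of this class in them. By (3),

$$G''=2f''(x')+2f''(y')-f''(x)-f''(y)>0 .$$

Hence $G(t)\le\max\{G(t^-),G(t^+)\}$, and both statements follow. □

From now on, for data with at most $k$ classes, put

$$K=\min\{1/c,\;2h_\beta(k)+4\},$$

where $1/c=\infty$ if $\beta=1$. The next theorem limits what many cutpoints can achieve together when none helps alone.

**Theorem 2.2.** *Let $1\le\beta\le2$. If $\gamma$ is stable and $\sigma$ is obtained from $\gamma$ by adding any set of cutpoints, then*

$$D(\gamma)\le D(\sigma)+(K-1)\,\mu(X_\sigma\setminus X_\gamma).$$

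*In particular, $d_\beta(\kappa,\sigma)\ge(1-2^{1-\beta})\,d_\beta(\kappa,\gamma)$.*

**Proof.** See Appendix A.1. □

**Example 2.3.** Let $1\le\beta\le2$ and consider

$$\mathtt a^x\,\mathtt b_1^y\cdots\mathtt b_{k-1}^y\,\mathtt a^x,\qquad p=2x/n>2^{-1/\beta}.$$

Every boundary point has gain at most $n^\beta-2(2x)^\beta<0$. The algorithm therefore returns the stable partition $\{S\}$, at distance $\mathcal H_\beta(\kappa)$ from $\kappa$. The partition into runs of equal labels is at distance $p^\beta$.

Let $p$ decrease to $2^{-1/\beta}$. For $\beta>1$ the ratio of the two distances tends to

$$\frac{1-2(1-2^{-1/\beta})^\beta(k-1)^{1-\beta}}{c}\ge h_\beta(2k-2)\ge h_\beta(k),$$

because $1-2^{-1/\beta}\le1/2$. For $\beta=1$ it tends to $2+\log_2(k-1)\ge h_1(k)$.

Since $h_\beta(k)\to1/c$, the factor $1-2^{1-\beta}$ in Theorem 2.2 is the best possible for every $\beta\in[1,2]$ when the number of classes is unrestricted.

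## 3. The approximation ratio of the discretization algorithm

Besides halting too early, the algorithm may insert harmful cutpoints. We now bound their total effect.

Let $\gamma$ be the output. For an interval $J=(u,v]$, let $C_J$ be the set of pairs inside $J$ that $\gamma$ separates, and put

$$\operatorname{loss}(J)=-w(C_J),\qquad J^-=(0,u],\qquad J^+=(v,n].$$

If $\gamma$ has no cutpoint strictly inside $J$, the loss is zero.

**Lemma 3.1.** *Let $1\le\beta\le2$. Let $s$ and $s'$ be the least and the largest cutpoints of $\gamma$ strictly inside $J$, and put*

$$\lambda^-=\min\Big\{1,\frac{v-s}{s-u}\Big\},\qquad\lambda^+=\min\Big\{1,\frac{s'-u}{v-s'}\Big\}.$$

*Then*

$$\operatorname{loss}(J)\le4\lambda^-\mu(J^-\times J)+4\lambda^+\mu(J\times J^+).$$

**Proof.** See Appendix A.2. □

The bound does not grow with the number of cutpoints that fall in $J$. This leads to a guarantee that is independent of $n$.

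**Theorem 3.2.** *Let $1\le\beta\le2$. For every discretization $\sigma$, the output $\gamma$ satisfies*

$$d_\beta(\kappa,\gamma)\le\mathcal H_\beta(\kappa|\sigma)+(K+8)\,\mathcal H_\beta(\sigma|\kappa).$$

*Moreover, $h_\beta(k)\le R(\beta,k)\le2h_\beta(k)+12$, and for $1<\beta\le2$,*

$$\frac1{1-2^{1-\beta}}\le R(\beta)\le\frac1{1-2^{1-\beta}}+8 .$$

**Proof.** By (4), $D(\sigma\wedge\gamma)=D(\sigma)+\sum_{Q\in\sigma}\operatorname{loss}(Q)$. Applying Theorem 2.2 to $\gamma$ and $\sigma\wedge\gamma$ gives

$$D(\gamma)\le D(\sigma)+\sum_{Q\in\sigma}\operatorname{loss}(Q)+(K-1)\,\mu(X_\sigma\setminus X_\gamma).\tag{5}$$

The sets $Q^-\times Q$, for $Q\in\sigma$, are disjoint and have union $X_\sigma$. The same is true of the sets $Q\times Q^+$. By Lemma 3.1 the losses sum to at most $8\mu(X_\sigma)$. Thus $D(\gamma)\le D(\sigma)+(K+7)\mu(X_\sigma)$, and (4) gives the upper bounds. The lower bounds come from Example 2.3. □

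The term $\mathcal H_\beta(\kappa|\sigma)$ has coefficient one. Hence, for $1\le\beta\le2$, the algorithm is optimal whenever some nearest discretization splits no class.

Near Shannon's entropy the additive constant can be removed.

**Theorem 3.3.** *If $1<\beta\le1+2^{-33}$, then $R(\beta)=1/(1-2^{1-\beta})$.*

**Proof.** See Appendix A.3. □

The range given by the proof is very small, and we have not tried to optimize it.

For $\beta=1$, Example 2.3 gives only about half of the upper bound in Theorem 3.2. A different construction shows that the upper bound has the correct leading term.

**Theorem 3.4.** *For every $k\ge2$ we have $2\log_2k-4\le R(1,k)\le2\log_2k+12$.*

**Proof.** See Appendix A.4. □

The last theorem shows that the formula of Theorem 3.3 fails at $\beta=2$, and that Theorem 3.2 cannot be extended beyond $\beta=2$.

**Theorem 3.5.** *We have $R(2,2)=2$ and $R(2,3)\ge3$. For every $\beta>2$ we have $R(\beta,3)=\infty$.*

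**Proof.** See Appendix A.5. □

We turn to the two implementation variants in [4]. Each of them destroys the guarantee.

First, the printed pseudocode initializes the current distance to $\infty$, so the first boundary point is always accepted. This changes nothing if some boundary point decreases the distance. On $\mathtt a^m\mathtt b\,\mathtt a^m$, however, it gives $D\ge g(m,m)=(2m)^\beta$, whereas $D(\{S\})=g(2m,1)=o(m^\beta)$. The initial value should therefore be $\mathcal H_\beta(\kappa)$, as in our description.

Second, [4] saves time by stopping when the improvement is at most 1% of the current distance. Take 256 objects in 256 different classes. The algorithm repeatedly bisects a largest block. Once all blocks have size two, the best gain is $1/128$ of the current value of $D$. The shortened run thus ends at a positive distance, although the optimum is zero.

## 4. Conclusions and open problems

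The metric halting criterion gives a certificate for $1<\beta\le2$. When no single cutpoint helps, no set of further cutpoints can reduce the distance below $1-2^{1-\beta}$ times its current value, and this factor is sharp. All the earlier choices of the greedy algorithm add at most 8 to the worst-case ratio.

These results bear on the choice of $\beta$, a problem raised in [4]. Among the values $\beta\ge1$, a guarantee independent of the data exists exactly when $1<\beta\le2$. In the range $1.5\le\beta\le2$, used in most of the experiments of [4], the ratio is less than 12. Our bounds concern the distance, and do not estimate the accuracy of a classifier built afterwards.

The exact value of $R(2)$, which lies between 3 and 10, remains open. So do the full range of validity of the formula in Theorem 3.3 and the finiteness of $R(\beta,2)$ for $\beta>2$.

## Appendix A. Proofs of Theorems

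### A.1. Proof of Theorem 2.2

Fix a block $I$ of $\gamma$, of size $N$. Choose a block $M\subseteq I$ of $\sigma$ such that the parts $U$ and $V$ of $I$ to its left and right each have at most $N/2$ objects. Let $u,m,v$ be the sizes of $U,M,V$. By symmetry we may assume $u\ge v$. A subscript $i$ denotes the corresponding number of objects of class $P_i$. Put

$$\mu_1=\mu(U\times(M\cup V)),\qquad\mu_2=\mu((U\cup M)\times V),$$

$$s=\mu(U\times M)+\mu(M\times V)+\mu(U\times V).$$

Stability gives

$$g(u,N-u)\le2\mu_1,\qquad g(v,N-v)\le2\mu_2.\tag{6}$$

It suffices to prove

$$\operatorname{imp}(I)\le\operatorname{imp}(M)+Ks.\tag{7}$$

Indeed, the pairs counted in $s$ lie inside $I$ and belong to $X_\sigma\setminus X_\gamma$. Summing (7) over $I$ and using (4) gives the first assertion. The second follows because $\mu(X_\sigma)\le D(\sigma)$.

*The bound $2h_\beta(k)+4$.* By (2),

$$\operatorname{imp}(I)-\operatorname{imp}(M)\le h_\beta(k)(u+v)^\beta+g(u+v,m).$$

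We have $(u+v)^\beta\le g(u,u)\le g(u,N-u)$ and $g(u+v,m)\le2g(u,N-u)$. Since $g(u,N-u)\le2s$ by (6), the difference is at most $(2h_\beta(k)+4)s$.

*The bound $1/c$.* Let $\beta>1$. The function

$$\Big(\frac{1-z}2\Big)^\beta+\Big(\frac{1+z}2\Big)^\beta=2^{1-\beta}\sum_{j\ge0}\binom{\beta}{2j}z^{2j}$$

has nonnegative coefficients. It equals $1-c$ at $z=0$ and $1$ at $z=1$, so it is at most $1-c+cz^2$ on $[0,1]$. Hence $\eta((1-z)/2)\ge1-z^2$, an inequality that is well known for Shannon's entropy [17]. Since $z^2\le z^\beta$,

$$g(x,y)\ge(x+y)^\beta-|x-y|^\beta.\tag{8}$$

Let $p=N-2u$ and $q=N-2v$, so that $0\le p\le q$ and $p+q=2m$. Convexity gives $(p+q)^\beta-q^\beta\ge(2^\beta-1)p^\beta$. After multiplication by $2^{1-\beta}=1-c$ this becomes

$$2m^\beta\ge(1+c)p^\beta+(1-c)q^\beta .$$

Using (8) and (6), we obtain

$$\begin{aligned}N^\beta-m^\beta&\le\tfrac{1+c}2(N^\beta-p^\beta)+\tfrac{1-c}2(N^\beta-q^\beta)\\&\le(1+c)\mu_1+(1-c)\mu_2\\&\le s+\mu(U\times V)+c\,\mu(U\times M).\end{aligned}$$

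The contribution of $P_i$ to $\mu(U\times V)$ is

$$g(u_i,m_i+v_i)-g(u_i,m_i)\le g(u_i,v_i)\le(u_i+v_i)^\beta .$$

Its contribution to $c\,\mu(U\times M)$ is at most

$$c\,g(u_i+v_i,m_i)=N_i^\beta-m_i^\beta-(u_i+v_i)^\beta .$$

Therefore $N^\beta-m^\beta\le s+\sum_i(N_i^\beta-m_i^\beta)$. This says that $c\,(\operatorname{imp}(I)-\operatorname{imp}(M))\le s$, which completes the proof of (7). □

### A.2. Proof of Lemma 3.1

*One insertion.* Suppose that the algorithm inserts $t$ in the block $(a,b]$. Let $U=(p,t]$ and $V=(t,q]$ be intervals within this block, of positive sizes $x$ and $y$. We claim that

$$-w(U\times V)\le\frac{2y}{x+y}\,\mu((a,p]\times U)+\frac{2x}{x+y}\,\mu(V\times(q,b]).\tag{9}$$

For a function $F$ write

$$\delta F=F(t)-\frac y{x+y}F(p)-\frac x{x+y}F(q).$$

The gain is $G=\Phi-2\Psi$, where $\Phi(z)=g(z-a,b-z)$ and $\Psi(z)=\mu((a,z]\times(z,b])$. Lemma 2.1 gives $\delta G\ge0$.

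The function $\Phi(z)-g(z-p,q-z)$ is convex on $[p,q]$, because its second derivative is

$$f''(z-p)-f''(z-a)+f''(q-z)-f''(b-z)\ge0 .$$

Hence $\delta\Phi\le g(x,y)=\nu(U\times V)$. Also,

$$\Psi(t)-\Psi(p)=\mu(U\times(t,b])-\mu((a,p]\times U)\ge\mu(U\times V)-\mu((a,p]\times U),$$

and symmetrically

$$\Psi(t)-\Psi(q)\ge\mu(U\times V)-\mu(V\times(q,b]).$$

Substituting these estimates in $2\,\delta\Psi\le\delta\Phi$ proves (9).

*All insertions in $J$.* Assign each pair of $C_J$ to the insertion that first separates it. This divides $\operatorname{loss}(J)$ among the cutpoints inserted strictly inside $J$.

Let $t_0$ be the first of these. Its block contains $J$, so by (9) its contribution is at most

$$2\lambda^-\mu(J^-\times J)+2\lambda^+\mu(J\times J^+).\tag{10}$$

Let $t_0>t_1>\dots>t_r=s$ be the cutpoints that were leftmost inside $J$ at the time of their insertion. For $j\ge1$, the point $t_j$ is inserted in a block $(a_j,t_{j-1}]$, where $a_1\le\dots\le a_r\le u$. Its contribution is

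$$\ell_j=-w\big((u,t_j]\times(t_j,t_{j-1}]\big).$$

Suppose that $r\ge1$. We bound $\sum_j\ell_j$ in two ways. First, (9) with $p=u$ and $q=b=t_{j-1}$ gives

$$\sum_{j=1}^r\ell_j\le2\mu(J^-\times J)\sum_{j=1}^r\frac{t_{j-1}-t_j}{t_{j-1}-u}\le2\,\frac{v-s}{s-u}\,\mu(J^-\times J).$$

For the second bound, put

$$Y=(a_1,u]\times(u,t_1],\qquad Y_j=(a_j,u]\times(t_j,t_{j-1}]\quad(2\le j\le r).$$

When $t_1$ is inserted we have $G(t_1)\ge G(u)$, which says that $\ell_1\le-w(Y)$. For $j\ge2$ the gain of $t_j$ is nonnegative, which says that $\ell_j\le w(Y_j)$. The sets $Y_j$ are disjoint subsets of $Y$, and $-w\le2\mu$. Therefore

$$\sum_{j=1}^r\ell_j\le-w\Big(Y\setminus\bigcup_{j\ge2}Y_j\Big)\le2\mu(J^-\times J).$$

Together, the two bounds give $\sum_j\ell_j\le2\lambda^-\mu(J^-\times J)$.

Symmetrically, the later cutpoints that were rightmost inside $J$ when inserted contribute at most $2\lambda^+\mu(J\times J^+)$. Every remaining cutpoint is inserted in a block contained in $J$. Its contribution is the negative of its gain, and so is nonpositive. Adding (10) completes the proof. □

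### A.3. Proof of Theorem 3.3

The last term of (5) uses only pairs that $\gamma$ leaves together. We shall bound the losses by impurities and by pairs that $\gamma$ separates, so that the two estimates use different parts of $D(\sigma)$.

**Lemma A.1.** *Let $1\le\beta\le2$ and $a,z>0$. Then*

$$z\,\partial_zg(a,z)\ge\tfrac12\min\{1,a/z\}\,g(a,z).\tag{11}$$

*In particular,*

$$g(a,z')\le\sqrt{z'/z}\;g(a,z)\qquad\text{for }0\le z'\le z\le a.\tag{12}$$

**Proof.** We have

$$z\,\partial_zg=az\int_0^1f''(z+\tau a)\,d\tau,\qquad a\,\partial_ag=az\int_0^1f''(a+\tau z)\,d\tau .$$

Let $r=\max\{1,z/a\}$. Then $z+\tau a\le r(a+\tau z)$ for $0\le\tau\le1$, and $f''(rx)\ge f''(x)/r$. Hence $a\,\partial_ag\le rz\,\partial_zg$. Euler's identity now gives

$$g\le\beta g=a\,\partial_ag+z\,\partial_zg\le2rz\,\partial_zg .$$

This is (11), and (12) follows by integration. □

**Lemma A.2.** *Let $1\le\beta\le2$, and let $W,U,V$ be consecutive intervals of positive sizes $l,x,y$. Suppose that*

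$$g(l,x)\le2\mu(W\times U),\qquad\operatorname{imp}(U\cup V)\le2^{-12}g(x,y).$$

*Then, with $\lambda=\min\{1,y/x\}$,*

$$\lambda\,\mu(W\times U)\le\tfrac1{16}\,g(x,y)+2^{15}\mu(W\times V).$$

**Proof.** Write $\varepsilon=2^{-12}$, $m=x+y$, $z=\min\{x,y\}=\lambda x$ and $Z=\mu(W\times U)$.

Let $E$ be the intersection of $U\cup V$ with a union of classes. By (2) and the concavity of $\eta$,

$$g(|E|,m-|E|)\le\operatorname{imp}(U\cup V)\le\varepsilon g(z,m-z)\le g(\varepsilon z,m-\varepsilon z).$$

Thus $|E|\le\varepsilon z$ or $|E|\ge m-\varepsilon z$. Adding the classes to $E$ one at a time, we find a class $P$ with at least $m-2\varepsilon z>\varepsilon z$ objects in $U\cup V$. By the same alternative, $P$ contains all but at most $\varepsilon z$ objects of $U\cup V$.

If $Z\le g(x,x)/16$, the conclusion follows from $\lambda g(x,x)\le g(x,\lambda x)\le g(x,y)$. Assume therefore that $Z>g(x,x)/16$.

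Since $Z\le g(l,x)$, inequality (12) gives $l\ge2^{-8}x$. By (1) and (12), the classes other than $P$ contribute to $Z$ at most

$$g(l,\varepsilon x)\le\tfrac14\,g(l,2^{-8}x)\le\tfrac14\,g(l,x)\le Z/2 .$$

Put $a=|W\cap P|$. It follows that $g(a,x)\ge Z/2>g(x,x)/32$, and so $a\ge2^{-10}x$ by (12).

The class $P$ has at most $x$ objects in $U$ and at least $z/2$ in $V$. By concavity,

$$\mu(W\times V)\ge g(a,x+z/2)-g(a,x).$$

By (11), the derivative of $g(a,\cdot)$ on $[x,2x]$ is at least

$$\frac1{4x}\cdot2^{-11}\cdot\frac Z2=\frac{2^{-14}Z}{x}.$$

Hence $\mu(W\times V)\ge2^{-15}\lambda Z$. □

For an interval $J$, let $\operatorname{out}^-(J)$ and $\operatorname{out}^+(J)$ be the $\mu$-weights of $(J^-\times J)\cap X_\gamma$ and $(J\times J^+)\cap X_\gamma$. Let $\operatorname{out}(J)$ be their sum. We claim that every interval $Q$ satisfies

$$\operatorname{loss}(Q)\le2^{33}\operatorname{imp}(Q)+2^{19}\operatorname{out}(Q).\tag{13}$$

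The number $(\nu-\mu)(C_J)$ equals $\operatorname{imp}(J)$ minus the impurities of the pieces into which $\gamma$ cuts $J$. It therefore lies between $0$ and $\operatorname{imp}(J)$, and

$$\nu(C_J)-2\operatorname{imp}(J)\le\operatorname{loss}(J)\le\nu(C_J).\tag{14}$$

Suppose that $\gamma$ has cutpoints strictly inside $J=(u,v]$, the least being $s$. Put $U=(u,s]$ and $V=(s,v]$. The block of $\gamma$ that contains $U$ has the form $W\cup U$, with $W\subseteq J^-$. Call the left end of $J$ *bad* if

$$W\ne\emptyset\quad\text{and}\quad\nu(U\times V)<2^{12}\operatorname{imp}(J).$$

Define a bad right end symmetrically.

We have $\mu(J^-\times J)=\mu(W\times U)+\operatorname{out}^-(J)$. If the left end is not bad, then either $W$ is empty or Lemma A.2 applies, its first hypothesis being the stability of $\gamma$ at $u$. In both cases

$$\lambda^-\mu(J^-\times J)\le\tfrac1{16}\,\nu(C_J)+2^{16}\operatorname{out}^-(J).$$

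If neither end is bad, Lemma 3.1 gives $\operatorname{loss}(J)\le\frac12\nu(C_J)+2^{18}\operatorname{out}(J)$. By (14),

$$\nu(C_J)\le4\operatorname{imp}(J)+2^{19}\operatorname{out}(J).\tag{15}$$

This also holds when $\gamma$ has no cutpoint strictly inside $J$.

Now start with $J=Q$. If the left end is bad, replace $J$ by $V$, and treat a bad right end symmetrically. Such a step lowers $\nu(C_J)$ by $\nu(U\times V)\le2^{12}\operatorname{imp}(Q)$. By (3) it raises $\operatorname{out}(J)$ by at most the same amount, and it does not raise $\operatorname{imp}(J)$.

The new end is a cutpoint of $\gamma$, so it never becomes bad. After at most two steps (15) applies, and therefore

$$\nu(C_Q)\le(2^{13}+4)\operatorname{imp}(Q)+2^{19}\big(\operatorname{out}(Q)+2^{13}\operatorname{imp}(Q)\big).$$

Together with (14), this proves (13).

Since $\sum_{Q\in\sigma}\operatorname{out}(Q)=2\mu(X_\sigma\cap X_\gamma)$, inequalities (5) and (13) give

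$$D(\gamma)-D(\sigma)\le2^{33}\sum_{Q\in\sigma}\operatorname{imp}(Q)+2^{20}\mu(X_\sigma\cap X_\gamma)+\Big(\frac1c-1\Big)\mu(X_\sigma\setminus X_\gamma).$$

We have $c\le(\beta-1)\ln2$, so the hypothesis on $\beta$ implies $1/c-1\ge2^{33}$. By (4) the right side is at most $(1/c-1)D(\sigma)$. Thus $R(\beta)\le1/c$, and Theorem 3.2 gives the reverse inequality. □

### A.4. Proof of Theorem 3.4

The upper bound is part of Theorem 3.2. For the lower bound we use natural logarithms in all entropies, which does not affect ratios. Thus $\max\eta=\ln2$.

Let $r=\lceil k\ln2\rceil$ and $\alpha=r/k\in(\ln2,1]$. Consider the word

$$\mathtt a_1^{1}\,\mathtt a_2^{3}\cdots\mathtt a_r^{2r-1}\;\;\mathtt b_1^{2r}\cdots\mathtt b_{k-r}^{2r}\;\;\mathtt a_1^{2r-1}\,\mathtt a_2^{2r-3}\cdots\mathtt a_r^{1}.$$

It has $k$ classes of size $2r$, so $n=2rk$ and $\mathcal H_1(\kappa)=\ln k$. We show that every boundary point has negative gain.

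Cut after the $j$th run, where $1\le j\le r$, and put $\theta=j/r$. The fraction of the objects to the left is $p=j^2/n=\alpha\theta^2/2$. The separated pairs have $\mu$-weight $nm_j$, where, by the concavity of $\eta$,

$$m_j=\frac1k\sum_{i=1}^j\eta\Big(\frac{2i-1}{2r}\Big)\ge\alpha\int_0^\theta\eta(t)\,dt .$$

The gain is $n(\eta(p)-2m_j)$. We use the identities

$$\eta(t)=t\ln\frac1t+t-\sum_{i\ge2}\frac{t^i}{i(i-1)},\qquad\sum_{i\ge2}\frac1{(i+1)i(i-1)}=\frac14 .$$

They give $\int_0^1\eta=1/2$, as well as

$$2m_j\ge p\Big(2\ln\frac1\theta+3-\theta\Big),\qquad\eta(p)\le p\Big(2\ln\frac1\theta+\ln\frac2\alpha+1-\frac{\alpha\theta^2}4\Big).$$

Consequently,

$$\frac{2m_j-\eta(p)}p\ge2-\theta+\frac{\alpha\theta^2}4-\ln\frac2\alpha\ge1+\frac\alpha4-\ln\frac2\alpha>1.17-1.06>0 .$$

At the ends of the $\mathtt b$-runs the gain is at most $n(\ln2-2m_r)\le n(\ln2-\alpha)<0$. The remaining boundary points are covered by symmetry, since reversing the word only renames its classes. The algorithm therefore returns $\{S\}$, at distance $\ln k$.

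The partition into runs is at distance $m_r$. A superlevel set of $\eta$ is a real interval, and if its length is $L$ it contains at most $rL+1$ of the points $(2i-1)/(2r)$. Integrating over the levels gives

$$m_r\le\frac{r/2+\ln2}k\le\frac{\ln2}2\Big(1+\frac{3.5}k\Big).$$

The ratio is thus at least $2(1-3.5/k)\log_2k\ge2\log_2k-4$. □

### A.5. Proof of Theorem 3.5

For $\beta=2$ every $\Delta_j$ equals 4. In the first two parts we divide all weights by 4, so that $D$ counts disagreeing pairs.

*Two classes, $\beta=2$.* Encode the labels by $\xi_p=\pm1$ and put $\Sigma_t=\xi_1+\dots+\xi_t$. Then $w(p,q)=-\xi_p\xi_q$, and

$$w\big((p,t]\times(t,q]\big)=(\Sigma_t-\Sigma_p)(\Sigma_t-\Sigma_q).\tag{16}$$

Minimizing $D$ amounts to maximizing the sum of the squared increments of $\Sigma$ over the blocks. The use of extreme values below is familiar from the computation of $p$-variation [18].

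By (16), the gain in a block $(a,b]$ is an increasing function of $|\Sigma_t-(\Sigma_a+\Sigma_b)/2|$. By Lemma 2.1, the inserted point $t$ therefore maximizes or minimizes $\Sigma$ over the cutpoints and ends of its block. Hence (16) is nonnegative for all such positions $p<t<q$.

It follows that $\operatorname{loss}(J)\le0$ for every interval $J$. Since $K=2$, inequality (5) gives $R(2,2)\le2$.

On $\mathtt a^x\mathtt b^{x-1}\mathtt a^x$, with $x\ge2$, both boundary points have gain $-x$. The output has $2x(x-1)$ disagreements and the partition into runs has $x^2$. Thus $R(2,2)=2$.

*Three classes, $\beta=2$.* For $x\ge2$ put $N=x^3$ and $y=2x^2$, and consider

$$\mathtt b^N\,\mathtt a^x\,\mathtt b\,\mathtt a^y\,\mathtt c^{N-x}.$$

With $\Gamma=N^2+Ny-N$, the gains of the four boundary points, from left to right, are

$$\Gamma,\qquad\Gamma-2N-x^2+x,\qquad\Gamma+x^2-x,\qquad\Gamma-x^2-x .$$

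The algorithm inserts the third, which separates $xy$ pairs of class $\mathtt a$.

The block $\mathtt b^N\mathtt a^x\mathtt b$ has a cutpoint of gain $N(x-1)>0$, so it is split later. This separates $N$ pairs of class $\mathtt b$, and so $D(\gamma)\ge xy+N=3x^3$.

The first and fourth boundary points give only $N+x+y$ disagreements. Letting $x\to\infty$ proves $R(2,3)\ge3$.

*Three classes, $\beta>2$.* Now $f''(x)\to\infty$, so we can fix a positive integer $N$ with

$$f(N+2)-2f(N+1)+f(N)>2g(1,1).$$

Consider $\mathtt b^{Nm}\,\mathtt a^m\,\mathtt b\,\mathtt a^m\,\mathtt c^{Nm}$ as $m\to\infty$. After division by $m^\beta$, the gains of the two outer boundary points tend to $g(N,N+2)>0$. Those of the two inner boundary points tend to $g(N+1,N+1)-2g(1,1)$, which is larger by the choice of $N$.

For large $m$ the first insertion therefore bisects the class $\mathtt a$, and $D(\gamma)\ge g(m,m)=(2m)^\beta$. The two outer boundary points give $D=g(Nm,1)+g(2m,1)=o(m^\beta)$. Hence $R(\beta,3)=\infty$. □
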